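# A Degree Law for the Cost of Memorization in Polynomial Models and Taylor-Expanded Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a nonlinear parametrization can lower the population cost of memorizing facts. Consider a model, fixed in advance, that is a polynomial of degree $k$ in $p$ unrestricted real parameters. If it departs from the Bayes rule by at least $\tau$ at each of $m$ i.i.d. inputs, then with probability at least $1-\eta$ its excess squared risk is at least

$$\tau^2\eta^{1/m}e^{-\Phi(p/m,\,k)},\qquad \Phi(a,b)=a\log(1+b/a)+b\log(1+a/b).$$

The input law and the dependence on the input are arbitrary. For non-atomic inputs with $m,\,p/m\to\infty$, the exponent $\Phi$ is asymptotically optimal for every sequence of degrees. At fixed degree the optimal cost is $\Theta(\tau^2(m/p)^k)$.

We apply this law to order-$k$ Taylor expansions of the one-layer decoder studied in recent work on fact localizability, with Gaussian tokens and the best fact-independent base point. With a narrow MLP, a smooth non-polynomial score map and a moderate number of facts, each order gains exactly one factor of $m/p$. At the sizes used in that work, once the facts outnumber the attention parameters, every fixed order has the same cost $\Theta(\tau^2/d_\perp)$, where $d_\perp$ is the number of spare heads.

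## 1. Introduction

A model that stores exceptions to a rule also changes its predictions on ordinary inputs. The rules-and-facts model of Farné et al. (2026) isolates this tension. The paper *Bayes-Optimal Coexistence via Fact Localizability in Trainable-Feature Decoder-Only Transformers*, cited as [FL], measures it by the Bayes-coexistence gap: the least excess risk of a predictor that fits all the facts. It proves that a ReLU decoder can make this gap exponentially small. It also bounds the gap from below for the decoder's first-order Taylor expansion, and attributes the difference to feature learning.

A natural sequence of models lies between these two results. Second- and higher-order expansions are standard tractable models of feature learning (Bai & Lee, 2020; Bai et al., 2020). How far up this sequence does the converse extend, and what does each order gain?

For linear models with $p$ parameters, the optimal cost of fitting $m$ random labels has order $m/p$ (Muthukumar et al., 2020; Holzmüller, 2021; Ghosh & Belkin, 2022). A degree-$k$ model is linear in its monomials, so these results give a lower bound of order $m/p^k$. This loses a factor $m^{k-1}$, because it lets every fact use all the parameters. We show that the facts must share them, so that the correct order is $(m/p)^k$.

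The lower bound comes from multiplying the values of a correction at all $m$ facts. The product has degree $km$ in the same $p$ parameters, and therefore lies in a space of functions of comparatively small dimension.

**Contributions.** Theorem 3.1 proves the degree law, without weight bounds or random labels. Theorem 3.4 shows that its exponent is optimal at all degrees when $m,\,p/m\to\infty$. Theorems 3.5 and 3.6 give matching bounds for the Taylor classes of the decoder in two size regimes. The hierarchy is strict in the first and collapses in the second. Appendix A compares these results with earlier work, and Appendices B–D contain the proofs.

## 2. Setup and Definitions

Let $P$ be a probability law on a space $\mathcal X$, and write $\|\cdot\|$ for the $L^2(P)$ seminorm. Let $f^\star$ be the Bayes rule under squared loss. A fact set $F_m=\{(X^\mu,\xi^\mu)\}_{\mu\le m}$ has i.i.d. locations $X^\mu\sim P$ and residuals $\delta_\mu=\xi^\mu-f^\star(X^\mu)$. The excess risk of $f$ is $\|f-f^\star\|^2$, so the coexistence gap of a class $\mathcal T$ is

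$$\Delta_{F_m}(\mathcal T)=\inf\{\|f-f^\star\|^2:\ f\in\mathcal T,\ f(X^\mu)=\xi^\mu\text{ for all }\mu\},$$

with $\inf\emptyset=\infty$. Predictors are measurable functions, not equivalence classes.

**Convention on residuals.** Fix $\tau>0$. Every lower bound on $\Delta_{F_m}$ below holds simultaneously for all residuals with $\min_\mu|\delta_\mu|\ge\tau$. Every upper bound holds simultaneously for all residuals with $\max_\mu|\delta_\mu|\le\tau$. Both therefore apply to signed facts $\delta_\mu=\pm\tau$. Probabilities refer to the locations.

**Polynomial classes.** A class has *type $(p,k)$* if it consists of the functions

$$f_\theta(x)=\sum_{|\nu|\le k}\theta^\nu\varphi_\nu(x),\qquad \theta\in\mathbb R^p,$$

where the $\varphi_\nu$ are arbitrary measurable functions chosen independently of the facts.

The function $\Phi$ from the abstract is symmetric, increasing in each argument, and homogeneous of degree one. It satisfies

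$$\Phi(a,b)\le b+b\log(1+a/b).\tag{1}$$

For positive integers $a,b$, the usual entropy estimates read

$$\Phi(a,b)-\log(a+b+1)\le\log\binom{a+b}{a}\le\Phi(a,b).\tag{2}$$

**The decoder of [FL].** The input is $X=(x_1,\dots,x_L)$, with $L\ge2$ and independent $x_t\sim N(0,I_d)$. Put $z_t=(x_t,e_t)\in\mathbb R^{d+L}$. The decoder has $H$ scalar heads and $W$ ReLU units:

$$A_h(X)=\sum_{t<L}\psi\big(\langle q_h,z_L\rangle\langle \kappa_h,z_t\rangle\big)\langle v_h,z_t\rangle,$$

$$f_\Theta(X)=c+\langle w,A(X)\rangle+\sum_{j\le W}\alpha_j\big(\langle b_j,A(X)\rangle-t_j\big)_+ .$$

The score map $\psi$ has at most linear growth, vanishes at $0$, and is not identically zero. The rule $f^\star$ is a linear combination of $r\ge1$ such heads. We keep $r$ and $L$ fixed as $d\to\infty$. The numbers of attention parameters and of all parameters are

$$p_{\rm att}=3H(d+L),\qquad p=p_{\rm att}+(W+1)(H+1)+W.$$

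**Taylor classes.** Fix a base point $\Theta_0$, and let $\chi_j(X)$ indicate that unit $j$ has positive preactivation at $\Theta_0$. Freezing these gates gives

$$f^{\rm fr}_\Theta=c+\langle w,A\rangle+\sum_j\alpha_j\chi_j\,(\langle b_j,A\rangle-t_j).$$

For $\psi\in C^k$, let $\mathcal T_k(\Theta_0)$ consist of the order-$k$ Taylor polynomial of $\Theta\mapsto f_\Theta^{\rm fr}$ at $\Theta_0$, evaluated at arbitrary $\Theta\in\mathbb R^p$. At inputs where no base preactivation vanishes, this is the ordinary Taylor polynomial of the decoder. The class $\mathcal T_k(\Theta_0)$ has type $(p,k)$, and $\mathcal T_1(\Theta_0)$ is the lazy class of [FL] with no radius constraint.

## 3. Main Results

### 3.1. Degree Limits Localizability

**Theorem 3.1 (Degree law).** *Let $P$ be arbitrary, let $\mathcal T$ have type $(p,k)$, and let $\eta\in(0,1)$. With probability at least $1-\eta$, every $g=f-f^\star$ with $f\in\mathcal T$ satisfies*

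$$\|g\|^2\ \ge\ \eta^{1/m}e^{-\Phi(p/m,k)}\Big(\prod_{\mu\le m}g(X^\mu)^2\Big)^{1/m}.$$

*On the same event,*

$$\Delta_{F_m}(\mathcal T)\ \ge\ \tau^2\eta^{1/m}e^{-\Phi(p/m,k)}\ \ge\ \tau^2\eta^{1/m}\Big(\frac{km}{e(p+km)}\Big)^k.\tag{3}$$

*If the parameters split into blocks of sizes $p_i$, with degree at most $k_i$ in block $i$, then $\Phi(p/m,k)$ may be replaced by $\sum_i\Phi(p_i/m,k_i)$ in the first two inequalities.*

A failure probability of $e^{-m}$ costs only a factor $e$. The bound therefore extends to partial recall and to features that depend on the facts.

**Corollary 3.2 (Partial recall and fact-dependent features).** *Fix at most $2^b$ classes of type $(p,k)$ and an integer $1\le s\le m$. With probability at least $1-\eta$, every $f$ in their union that differs from $f^\star$ by at least $\tau$ at $s$ or more fact locations satisfies*

$$\|f-f^\star\|^2\ge\tau^2\,(\eta2^{-b})^{1/s}\,\frac{s}{em}\,e^{-\Phi(p/s,k)}.$$

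For example, choosing the base point with $O(m)$ bits of information about the facts changes (3) by only a constant factor.

At degree one, the method also applies to the effective dimension used in [FL].

**Proposition 3.3 (Kernel converse for all labels).** *Let $\phi$ be a measurable map into a separable Hilbert space, with $\mathbb E|\phi(X)|^2<\infty$. Put $\Sigma=\mathbb E[\phi\otimes\phi]$ and $N(\zeta)=\operatorname{tr}\Sigma(\Sigma+\zeta I)^{-1}$, and let $\mathcal T=\{f^\star+\langle u,\phi\rangle:|u|\le R\}$. For each $\zeta>0$, with probability at least $1-\eta$,*

$$\Delta_{F_m}(\mathcal T)\ge\frac{\tau^2\eta^{1/m}\,m}{e\,(m+N(\zeta))}-\zeta R^2 .$$

Theorem G.9 of [FL] gives $\eta^2\tau^2m/N(\zeta)-\zeta R^2$, for random signs. To obtain a constant gap with high probability, that bound needs $N(\zeta)=o(m)$. Here $N(\zeta)=O(m)$ suffices, for every sign pattern. Both bounds require $\zeta R^2$ to be small.

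### 3.2. The Exponent Is Optimal at Every Degree

**Theorem 3.4 (Sharpness).** *Let $P$ be a non-atomic law on a standard Borel space. Let $m\to\infty$ and $\rho=p/m\to\infty$, and let $k=k(m)\ge1$ be arbitrary. There are classes $\mathcal T$ of type $(p,k)$ such that, with probability tending to one,*

$$\Delta_{F_m}(\mathcal T)\le\tau^2e^{-(1-o(1))\Phi(\rho,k)}.$$

*If $k$ is fixed, one can achieve $\Delta_{F_m}(\mathcal T)\le(2\,k!+o(1))\,\tau^2\rho^{-k}$.*

For fixed $k$, taking $\eta=1/m$ in (3) gives the lower bound $((k/e)^k-o(1))\tau^2\rho^{-k}$. The two leading constants differ by a factor of at most $2e\sqrt k$.

### 3.3. A Strict Taylor Hierarchy for Narrow Decoders

The same rate is attained by expansions of the decoder.

**Theorem 3.5 (Strict hierarchy).** *Suppose that*

$$2r+2\le H\le W\le d,\qquad 2H\log d\le m\le Hd/256,\qquad 1\le k\le Hd/m.$$

*Suppose also that $\psi\in C^k$ and $\psi^{(k)}\not\equiv0$. Then $p\asymp Hd$, and the following hold with probability tending to one as $d\to\infty$.*

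1. *For any fact-independent $\Theta_0$,*
$$\Delta_{F_m}(\mathcal T_k(\Theta_0))\ge\frac{\tau^2}{e}\Big(\frac{km}{33Hd}\Big)^k.$$
2. *For a suitable fact-independent $\Theta_0$ with $f_{\Theta_0}=f^\star$,*
$$\Delta_{F_m}(\mathcal T_k(\Theta_0))\le64\,\tau^2\Big(\frac{64\,km}{Hd}\Big)^k.$$

The order $k$ may grow with $d$, and $\psi=\tanh$ qualifies at every order. The best gap thus passes from the kernel rate $m/p$ at $k=1$ to $e^{-\Theta(p/m)}$ at $k=\lfloor Hd/(256m)\rfloor$.

### 3.4. The Hierarchy Collapses for Wide Decoders

We now take the sizes at which [FL, Theorem 3.2] proves that the decoder itself has gap at most $\tau^2e^{-\Omega(d_\perp)}$.

**Theorem 3.6 (Collapse).** *Let $H=r+d_\perp$ and $W=3m$, with $d_\perp\le d-3r$ and $\log m=o(d_\perp)$. Suppose that $m\ge p_{\rm att}$, $k\ge1$ and $\psi\in C^k$. The following hold with probability tending to one.*

1. *For any fact-independent $\Theta_0$,*
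$$\Delta_{F_m}(\mathcal T_k(\Theta_0))\ge\frac{\tau^2}{36e^5H}\;k^{-p_{\rm att}/m}.$$
2. *For a suitable fact-independent $\Theta_0$ with $f_{\Theta_0}=f^\star$,*
$$\Delta_{F_m}(\mathcal T_k(\Theta_0))\le\frac{4\tau^2}{d_\perp-1}.$$

*In particular, at the best base point every order $k\le e^{m/p_{\rm att}}$ has gap $\Theta(\tau^2/d_\perp)$.*

At these sizes a suitable tangent class already has vanishing gap. The lazy converse of [FL] therefore cannot be improved to an unconditional constant lower bound. The separation that does hold is between $1/d_\perp$ and $e^{-\Omega(d_\perp)}$, and it extends far beyond first order. For example, with $d_\perp=\lfloor d/2\rfloor$ and $m=d^3$, it holds for all orders up to $e^{cd}$, for some constant $c>0$.

## 4. Proof Architecture and Implications

The lower bound treats the whole fact set as one random point of $\mathcal X^m$. For a correction $g$, define

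$$g^{\otimes m}(x^1,\dots,x^m)=\prod_\mu g(x^\mu).$$

This function has $L^2(P^m)$ norm $\|g\|^m$. If $g$ memorizes the facts, its absolute value at that random point is at least $\tau^m$. In a $D$-dimensional space of functions, the ratio of squared value to squared norm at a random point is typically at most $D$. Taking an $m$-th root gives the degree law.

Two constructions match it. At fixed degree, a linear form can be about $\sqrt{p/m}$ standard deviations large at every fact, and a Hermite polynomial amplifies this advantage. At growing degree, hashing gives each fact nearly $p/m$ private parameters, which describe the center of a polynomial spike.

In the decoder, frozen gates divide the input space into cells of equal probability. Each cell corrects only the facts it contains. Higher orders help through the attention parameters, so they stop helping when there are too few of those parameters per fact. The construction in [FL] avoids this limit by placing ReLU gates at the facts, and a Taylor expansion cannot move a gate.

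The polynomial hypothesis is necessary, even if one only allows rational functions of low degree. Let $u(X)\sim N(0,I_{m+1})$ and

$$g_{a,b}(x)=\frac{\langle u(x),a\rangle}{1+\langle u(x),b\rangle^2}.$$

Choose $a$ to interpolate the residuals, and choose $b\ne0$ orthogonal to every $u(X^\mu)$. Scaling $b$ to infinity preserves interpolation and sends $\|g_{a,b}\|$ to zero, by dominated convergence. This model has $2m+2$ parameters and gap zero almost surely.

## Impact Statement

These results quantify the unavoidable side effects of inserting facts into a polynomial model. They also show that a Taylor surrogate can greatly overestimate the least side effects achievable by the network it approximates. They concern function classes and give no guarantee about deployed systems.

## A. Novelty Boundary and Relation to Prior Theory

### A.1. Relation to Linear Interpolation Bounds

The coexistence gap, the decoder and the position-selective heads are due to [FL]. The closest general lower bounds are those of Muthukumar et al. (2020), Holzmüller (2021) and Ghosh & Belkin (2022), which concern linear predictors and noisy labels.

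At $k=1$, Theorem 3.1 recovers their rate with a weaker constant, but holds uniformly over labels and with exponentially small failure probability. To our knowledge, the rate $(m/p)^k$ for $k\ge2$, the exponent $\Phi$ and the two decoder theorems are new.

### A.2. Relation to Counting Bounds

Space bounds for membership testers give a cost of about $2^{-b/m}$ for a model described by $b$ bits (Carter et al., 1978; Guo & Li, 2026). Applied to $p$ quantized parameters, they give a bound that is exponentially small in $p/m$ and does not depend on the degree. Corollary 3.2 accounts for bits and unrestricted real parameters together.

Bubeck & Sellke (2021) treat nonlinear models with bounded parameters. They bound the Lipschitz constant of an interpolant, rather than its excess risk.

### A.3. Sources of the Techniques

Lemma B.1 combines the classical Christoffel-function inequality with the tensor-power trick. At degree one, the same dimension count for symmetric tensors underlies the postselection technique of Christandl et al. (2009).

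Polynomial amplification of stored patterns is familiar from dense associative memories (Krotov & Hopfield, 2016). The matching argument in Appendix C.2 is the one used for multiple-choice cuckoo hashing (Fotakis et al., 2005).

### A.4. Limits of the Claims

We do not determine the exact constant at fixed degree, or the optimal exponent when $p/m$ stays bounded. The decoder upper bounds use designed base points and unrestricted displacements. They do not assert that random initialization achieves these rates, or that the expansion approximates the network at the displacement used. We prove nothing about training dynamics.

## B. Proofs of the Lower Bounds

**Lemma B.1 (Product evaluation).** *Let $\mathcal G$ be a set of square-integrable functions such that $U=\operatorname{span}\{g^{\otimes m}:g\in\mathcal G\}$ has dimension at most $D$. With probability at least $1-\eta$,*

$$\prod_{\mu\le m}g(X^\mu)^2\le\frac D\eta\,\|g\|^{2m}\qquad\text{for all }g\in\mathcal G.$$

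*Proof.* Write $\mathbf X=(X^1,\dots,X^m)$. Let $U_0\subseteq U$ be the subspace of functions that vanish $P^m$-almost everywhere. It has a finite basis, so almost surely all its members vanish at $\mathbf X$.

On a linear complement of $U_0$, the $L^2(P^m)$ inner product is definite. Choose an orthonormal basis $G_1,\dots,G_{D'}$ of this complement. By Cauchy–Schwarz, almost surely every $G\in U$ satisfies

$$G(\mathbf X)^2\le\|G\|_{L^2(P^m)}^2\sum_iG_i(\mathbf X)^2 .$$

The sum has expectation $D'\le D$. By Markov's inequality, it is at most $D/\eta$ with probability at least $1-\eta$. Now take $G=g^{\otimes m}$, whose squared norm is $\|g\|^{2m}$. ∎

**Proof of Theorem 3.1.** Corrections that are not square-integrable satisfy the claim trivially. Let $\mathcal G$ consist of the remaining corrections $g_\theta=f_\theta-f^\star$.

The function $g_\theta^{\otimes m}$ is a polynomial in $\theta$ of degree at most $km$, whose coefficients are fixed functions on $\mathcal X^m$. By (2) and homogeneity,

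$$\dim U\le\binom{p+km}{p}\le e^{\Phi(p,km)}=e^{m\Phi(p/m,k)}.$$

Apply Lemma B.1 and take $m$-th roots. The last inequality in (3) follows from (1).

In the block case, $g_\theta^{\otimes m}$ has degree at most $k_im$ in block $i$. Hence $\dim U\le\prod_i\binom{p_i+k_im}{p_i}$, and the same argument applies. ∎

**Proof of Corollary 3.2.** Apply Theorem 3.1 to each class and each set of $s$ locations, with failure probability $\eta2^{-b}/\binom ms$. Take a union bound and use $\binom ms\le(em/s)^s$. ∎

**Proof of Proposition 3.3.** Let $g=\langle u,\phi\rangle$ with $|u|\le R$, and put

$$v=(\Sigma+\zeta I)^{1/2}u,\qquad y_\mu=(\Sigma+\zeta I)^{-1/2}\phi(X^\mu).$$

Then $g(X^\mu)=\langle v,y_\mu\rangle$ and $|v|^2\le\|g\|^2+\zeta R^2$. Let $Y$ be the orthogonal projection of $y_1\otimes\dots\otimes y_m$ onto the symmetric tensors. It does not depend on $g$, and

$$\prod_\mu g(X^\mu)^2=\langle v^{\otimes m},Y\rangle^2\le(\|g\|^2+\zeta R^2)^m|Y|^2 .$$

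The operator $S=\mathbb E[y_1\otimes y_1]$ satisfies $0\preceq S\preceq I$ and has trace $N=N(\zeta)$. Thus $\operatorname{tr}S^\ell\le N$ for every $\ell\ge1$. Expanding the projection as an average over permutations, and using independence, gives

$$\mathbb E|Y|^2=\frac1{m!}\sum_{\pi\in S_m}\ \prod_{\text{cycles }C\text{ of }\pi}\operatorname{tr}S^{|C|}\le\frac{N(N+1)\cdots(N+m-1)}{m!}\le\Big(\frac{e(m+N)}m\Big)^m.$$

The middle step uses the generating function for the number of cycles of a permutation. Apply Markov's inequality and take $m$-th roots. ∎

## C. Proof of the Sharpness Theorem

All our constructions use the following estimate (Davidson & Szarek, 2001, Theorem II.13). If $G$ is an $a\times b$ standard Gaussian matrix with $a\le b$, then for $t>0$,

$$\Pr\big(s_{\min}(G)<\sqrt b-\sqrt a-t\big)\le e^{-t^2/2}.\tag{4}$$

The minimum-norm solution of $Gu=y$ satisfies $|u|\le|y|/s_{\min}(G)$.

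A non-atomic standard Borel probability space can be mapped measurably to any Borel probability law on a Euclidean space. We may therefore prescribe the joint law of the features.

### C.1. Fixed Degree

Choose features $u(X),u'(X)$ that are independent $N(0,I_p)$ vectors. Let $\mathrm{He}_k$ be the monic Hermite polynomial of degree $k$, which has mean zero and variance $k!$ under $N(0,1)$. Put

$$t=\sqrt\rho-3,\qquad\lambda=\frac{\tau}{\mathrm{He}_k(t)-\mathrm{He}_k(0)},$$

$$f_\theta=f^\star+\lambda\big[\mathrm{He}_k(\langle u,\theta\rangle)-\mathrm{He}_k(\langle u',\theta\rangle)\big].$$

This class has type $(p,k)$. For fixed $k$, we have $\lambda=(1+o(1))\tau\rho^{-k/2}$.

By the intermediate value theorem, each $\delta_\mu\in[-\tau,\tau]$ can be written as

$$\delta_\mu=\lambda[\mathrm{He}_k(y_\mu)-\mathrm{He}_k(y_\mu')],$$

where one of $y_\mu,y'_\mu$ is zero and the other lies in $[0,t]$. Consider the $2m$ linear equations

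$$\langle u(X^\mu),\theta\rangle=y_\mu,\qquad\langle u'(X^\mu),\theta\rangle=y'_\mu .$$

The right-hand side has norm at most $t\sqrt m$. By (4), the coefficient matrix has least singular value at least $\sqrt p-3\sqrt m=t\sqrt m$, except with probability $e^{-m/2}$. The minimum-norm solution then has norm at most one.

Since $p>2m$, we can add a kernel vector to obtain a solution with $|\theta|=1$. For this solution the two linear forms are independent standard Gaussians. Hence

$$\Delta_{F_m}\le2\,k!\,\lambda^2=(2\,k!+o(1))\,\tau^2\rho^{-k}.$$

Because $\Phi(\rho,k)=k\log\rho+O(1)$, this proves both assertions for fixed $k$.

### C.2. Growing Degree

Suppose now that $k\to\infty$. Set

$$\ell=\lceil\sqrt\rho\rceil,\qquad\varepsilon=\rho^{-1/4},\qquad M=\lceil(1+\varepsilon)m\rceil,\qquad n=\Big\lfloor\frac{p-9m\ell}M\Big\rfloor=(1-o(1))\rho .$$

**Step 1: A polynomial spike.** The homogeneous polynomials of degree $k-1$ on $\mathbb R^n$ form a space of dimension $D=\binom{n+k-2}{k-1}$. Choose a basis $Y_1,\dots,Y_D$ that is orthonormal for the uniform law on the sphere, and put

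$$K(y,z)=D^{-1}\sum_jY_j(y)Y_j(z).$$

The space is rotation invariant, so $K(y,y)$ is constant on the sphere. Its mean is one, so $K(y,y)=1$. Orthonormality then gives $\mathbb E_yK(y,z)^2=1/D$ for every unit vector $z$.

**Step 2: The class.** Choose the following features, all independent:

- $h_1(X),\dots,h_\ell(X)$, each uniform on $\{1,\dots,M\}$;
- $y(X)$, uniform on the unit sphere of $\mathbb R^n$;
- $u(X)\sim N(0,I_{9m})$.

With parameters $a_1,\dots,a_\ell\in\mathbb R^{9m}$ and $z_1,\dots,z_M\in\mathbb R^n$, define

$$f(x)=f^\star(x)+\sum_{i\le\ell}\langle u(x),a_i\rangle\,K\big(y(x),z_{h_i(x)}\big).$$

This model has degree $k$ and $9m\ell+Mn\le p$ parameters.

**Step 3: A private block for each fact.** We seek indices $i(\mu)$ such that the values $h_{i(\mu)}(X^\mu)$ are distinct. If there are none, Hall's theorem gives a set of $s\le m$ facts whose hash values all lie in a set of size $s$. The probability of this is at most

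$$\sum_{s=1}^m\binom ms\binom Ms\Big(\frac sM\Big)^{\ell s}\le\sum_{s=1}^m\Big(e^2\Big(\frac sM\Big)^{\ell-2}\Big)^s\le\sum_{s\ge1}\big(e^2(1+\varepsilon)^{2-\ell}\big)^s .$$

The last sum tends to zero because $\varepsilon\ell\to\infty$.

**Step 4: Interpolation and cost.** Put $z_{h_{i(\mu)}(X^\mu)}=y(X^\mu)$, and let the other $z_j$ be arbitrary unit vectors. Let $a_i$ be the minimum-norm solution of

$$\langle u(X^\mu),a_i\rangle=\delta_\mu\mathbf 1\{i(\mu)=i\}\qquad(\mu\le m).$$

At $X^\mu$ only the term $i(\mu)$ contributes, and it equals $\delta_\mu$.

By (4), the matrix with rows $u(X^\mu)$ has least singular value at least $\sqrt m$, except with probability $e^{-m/2}$. Hence $\sum_i|a_i|^2\le|\delta|^2/m\le\tau^2$. By independence of the features, the $i$-th term has $L^2$ norm $|a_i|/\sqrt D$. The triangle and Cauchy–Schwarz inequalities give

$$\Delta_{F_m}\le\ell\tau^2/D .$$

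**Step 5: The exponent.** By (2), monotonicity and homogeneity,

$$\log D\ge\Phi(n-1,k-1)-\log(n+k-1)\ge(1-o(1))\Phi(\rho,k)-\log(\rho+k).$$

Let $a=\min(\rho,k)$, which tends to infinity. Then $\Phi(\rho,k)\ge a\log\frac{\rho+k}a\ge a\log2$. It follows that

$$\log(\rho+k)=\log\frac{\rho+k}a+\log a=o(\Phi(\rho,k)).$$

The same estimate covers $\log\ell$. Thus $\log(D/\ell)\ge(1-o(1))\Phi(\rho,k)$, as required.

For a general sequence $k(m)$, use whichever construction has the smaller of the bounds $2\,k!\,\lambda^2$ and $\ell\tau^2/D$, treating the first as infinite if $\lambda$ is undefined. Both failure probabilities tend to zero uniformly in $k$. Every subsequence has a further subsequence on which $k$ is constant or tends to infinity, so Theorem 3.4 follows. ∎

## D. Proofs for the Decoder

### D.1. Frozen Gates Partition the Input

Choose $s_0$ with $\psi(s_0)\ne0$. As in [FL, Lemma D.7], the head

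$$q=(0,e_L),\qquad\kappa=(0,s_0e_1),\qquad v=(u/\psi(s_0),0)$$

computes $\langle u,x_1\rangle$, because $\psi(0)=0$ removes the other positions.

Write $x_1=(Z,x')$, where $Z\sim N(0,1)$ and $x'\sim N(0,I_{d-1})$ are independent. Reserve $r$ heads for the rule, with readout $w^\star$, and one head for $Z$. Call the remaining heads *free*.

Choose $-\infty=\omega_1<\omega_2<\dots<\omega_{J+1}=\infty$ so that each cell $I_i=(\omega_i,\omega_{i+1}]$ has Gaussian probability $1/J$.

**Lemma D.1 (Cell decomposition).** *Let $W\ge2(J-1)$. There is an affine assignment of the readout and MLP parameters to vectors $\beta_1,\dots,\beta_J\in\mathbb R^H$ with the following property. Suppose that $\langle\beta_i,A\rangle\equiv0$ for all $i$ at the base point. Then $f_{\Theta_0}=f^\star$. For all values of the $\beta_i$ and of the free heads,*

$$f^{\rm fr}_\Theta=f^\star+\sum_{i\le J}\mathbf 1\{Z\in I_i\}\,\langle\beta_i,A\rangle .\tag{5}$$

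*Proof.* Take $c=0$ and $w=w^\star+\beta_1$. For $2\le i\le J$, use two units to compute

$$\big(Z-\omega_i+\langle\beta_i-\beta_{i-1},A\rangle\big)_+-(Z-\omega_i)_+ .$$

Give unused units zero weights and threshold one.

At the base point each pair cancels, and both of its gates equal $\mathbf 1\{Z>\omega_i\}$. With these gates frozen, the pair computes $\mathbf 1\{Z>\omega_i\}\langle\beta_i-\beta_{i-1},A\rangle$. The sum telescopes to (5). ∎

Taylor expansion commutes with restriction to an affine subspace through the base point. Hence $\mathcal T_k(\Theta_0)$ contains every value of the order-$k$ expansion of (5). Below, $m_i$ denotes the number of facts with $Z\in I_i$.

### D.2. Proof of Theorem 3.5

For $d\ge L$, the size assumptions give $3Hd\le p\le11Hd$. Since $km\le Hd$, we have $e(p+km)\le33Hd$. Part 1 is therefore (3) with $\eta=e^{-m}$.

For part 2, take $J=\lfloor H/4\rfloor$. Then $J\ge H/8$, $r+1+2J\le H$ and $2(J-1)\le W$.

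**Step 1: The base point.** Choose $s$ with $\psi^{(k)}(s)\ne0$. Give cell $i$ two free heads, with

$$q=(0,e_L),\qquad\kappa=\big((0,\lambda u_i^\pm),\,se_1\big),\qquad v=(0,e_1),$$

where $u_i^\pm\in\mathbb R^{d-1}$ and $\lambda>0$ is fixed below. The value vector selects position one, so these heads compute

$$A_i^\pm=\psi(s+\lambda\langle u_i^\pm,x'\rangle).$$

Set all other free heads to zero. Fix $\beta_i$ so that

$$\langle\beta_i,A\rangle=\frac{2\tau\,k!}{\psi^{(k)}(s)\lambda^k}\,(A_i^+-A_i^-).$$

At the base point take $u_i^\pm=0$, so that Lemma D.1 applies. Expand (5) to order $k$ in the $u_i^\pm$. On cell $i$, the resulting correction is

$$g=2\tau\big[Q(\langle u_i^+,x'\rangle)-Q(\langle u_i^-,x'\rangle)\big],\qquad Q(y)=y^k+\sum_{1\le j<k}\gamma_jy^j,$$

where $\gamma_j=k!\,\psi^{(j)}(s)\lambda^{j-k}/(j!\,\psi^{(k)}(s))$.

Put $R^2=64m/(Hd)\le1/4$. Choose $\lambda$ so large that

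$$\sum_j|\gamma_j|\le\tfrac12,\qquad\sum_j|\gamma_j|\,(\mathbb EZ^{2j})^{1/2}\le R^k .$$

This choice does not depend on the facts.

**Step 2: A high-probability event.** Each $m_i$ is binomial with mean $m/J\ge8\log d$. By the Chernoff bound, except with probability $Je^{-m/(3J)}\le d^{-5/3}$, all cells satisfy

$$m_i\le2m/J\le16m/H\le d/16 .$$

Condition on the values of $Z$ at the facts. The vectors $x'$ of the facts in cell $i$ form an $m_i\times(d-1)$ standard Gaussian matrix. By (4) with $t=\sqrt d/8$, for large $d$ every nonempty cell has least singular value at least $\sqrt d/2$, except with probability $de^{-d/128}$.

**Step 3: Interpolation.** We have $Q(0)=0$ and $Q(1)\ge1/2$. Hence there is $y_\mu\in[0,1]$ with $2\tau Q(y_\mu)=|\delta_\mu|$.

For a fact $\mu$ in cell $i$, require the pair $(\langle u_i^+,x'\rangle,\langle u_i^-,x'\rangle)$ to equal $(y_\mu,0)$ if $\delta_\mu\ge0$, and $(0,y_\mu)$ otherwise. These equations make $g$ interpolate all the residuals. Their minimum-norm solutions satisfy

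$$|u_i^\pm|^2\le4m_i/d\le R^2 .$$

**Step 4: Cost.** Since $\mathbb EZ^{2k}=(2k-1)!!\le k^k$, every $u$ with $|u|\le R$ satisfies

$$\|Q(\langle u,x'\rangle)\|\le k^{k/2}R^k+R^k\le2(kR^2)^{k/2}.$$

The vector $x'$ is independent of the cell. The conditional second moment of $g$ on each cell is therefore at most $64\tau^2(kR^2)^k$. Averaging over the cells proves part 2. ∎

### D.3. Proof of Theorem 3.6

**Lower bound.** The frozen-gate network is affine in the block $(c,w,(b_j,t_j)_j)$, which has $(3m+1)(H+1)\le4m(H+1)$ parameters. It is also affine in the block $(\alpha_j)_j$, which has $3m$ parameters. Its Taylor polynomial inherits both properties and has degree at most $k$ in the attention parameters.

By (1), the first two blocks contribute the factors

$$e^{\Phi(4(H+1),1)}\le e(4H+5)\le9eH,\qquad e^{\Phi(3,1)}\le4e .$$

For the attention block, put $x=m/p_{\rm att}\ge1$. By symmetry and (1),

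$$\Phi(1/x,k)\le\frac{1+\log(1+kx)}x\le\frac{1+\log(1+x)+\log k}x\le2+\frac{\log k}x .$$

The block form of Theorem 3.1, with $\eta=e^{-m}$, now gives

$$\Delta_{F_m}\ge\frac{\tau^2}{e\cdot9eH\cdot4e\cdot e^2k^{1/x}}=\frac{\tau^2}{36e^5H}\,k^{-p_{\rm att}/m}.$$

**Upper bound.** Let the $n=d_\perp-1$ free heads compute the first $n$ coordinates of $x'$, and call this vector $x''$. Apply Lemma D.1 with $J=m$ and base values $\beta_i=0$.

Move only the coordinates of each $\beta_i$ that read the free heads. Formula (5) is affine in these coordinates. Thus, for every $k\ge1$, the class $\mathcal T_k(\Theta_0)$ contains $f^\star+g$ for all

$$g=\sum_{i\le m}\mathbf 1\{Z\in I_i\}\langle\beta_i,x''\rangle,\qquad\beta_i\in\mathbb R^n .$$

For an integer $j\ge1$, we have $\Pr(m_i\ge j)\le\binom mjm^{-j}\le1/j!$. Since $\log m=o(n)$, with probability tending to one every cell has $m_i\le n/16$.

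Condition on the values of $Z$ at the facts. By (4), the matrix of vectors $x''$ in every nonempty cell has least singular value at least $\sqrt n/2$, except with probability $me^{-n/32}=o(1)$. Minimum-norm interpolation within each cell then gives $|\beta_i|^2\le4\tau^2m_i/n$. Finally, independence of $Z$ and $x''$ yields

$$\|g\|^2=\frac1m\sum_i|\beta_i|^2\le\frac{4\tau^2}{d_\perp-1}.\qquad∎$$
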